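\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathsf{L}}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}

\title{A Short Proof of Data-Driven Sliding Mode Stabilization for Networks with Matched Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the stabilization theorem of Samari, Incremona, Ferrara, and Lavaei for nonlinear networks under data-driven \emph{integral sliding mode (ISM)} control. The setting is theirs: dictionaries and interconnection weights are known, the data are noise-free and unperturbed, the perturbations in operation are continuous, bounded, and matched, and local design conditions and a small-gain condition hold. We first express the closed-loop velocity of each subsystem, perturbation included, through one linear combination of its samples. We then show that the \emph{time integral of the uncompensated perturbation} is identically zero, so that the network state solves a linear equation. Completing a square finally gives global exponential decay, with the original Lyapunov function and constants. The proof uses no reachability argument, equivalent control, or external stability theorem. It also establishes existence and uniqueness of closed-loop solutions, and allows the switching gain to equal the perturbation bound.
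\end{abstract}

\begin{IEEEkeywords}
Data-driven control, integral sliding modes, interconnected systems, small-gain condition.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{ontrolling} a large network typically involves three difficulties at once: \emph{(i)} the subsystem models are unknown, \emph{(ii)} persistent perturbations act on them, and \emph{(iii)} each subsystem is driven by its neighbors. Samari \emph{et al.}~\cite{samari} treat all three for subsystems whose nonlinearities lie in the span of a known dictionary and, like the perturbations, enter through the control channel. A local semidefinite program (SDP), built from noise-free data, yields a feedback that makes each nominal subsystem input-to-state stable (ISS), and an ISM term rejects the bounded perturbation. Their main result~\cite[Theorem~4 and Corollary~1]{samari} is that, under a small-gain condition, the sum of the local Lyapunov functions is a control Lyapunov function (CLF) for the nominal network, and the perturbed closed loop is globally asymptotically stable (GAS).\footnote{Statement numbers refer to the version of~\cite{samari} that uses one trajectory per subsystem.}

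The proof in~\cite{samari}, which is the only one we know, passes through two lemmas, three theorems, and a quoted stability criterion, and it assumes that solutions exist for all time. Our purpose is to reach the same conclusions more directly.

\subsection{Related Work on Data-Based Robust Control}
Describing new behavior by linear combinations of recorded samples goes back to Willems \emph{et al.}~\cite{willems}, and was turned into feedback design formulas by De Persis and Tesi~\cite{formulas}. The equality constraints that cancel the nonlinearities, together with the associated closed-loop representation, are due to De Persis, Rotulo, and Tesi~\cite[Lemma~1 and Theorem~1]{cancel}. Our Lemma~\ref{lem:data} is their computation with one additional input. Adding up local dissipation inequalities is a standard small-gain technique (see, \emph{e.g.},~\cite{diw}), and data-driven designs of this kind have recently been extended to infinite networks~\cite{zaker1,zaker2}.

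\subsection{Related Work on Data-Based Sliding Mode Control}
The ISM scheme is that of Utkin and Shi~\cite{utkin}. Its customary analysis has two stages: a Lyapunov argument enforces the sliding mode, and the \emph{equivalent control} then determines the motion on the sliding manifold. This is the route taken in~\cite{samari} and in the later model-reference design for linear systems~\cite{riva}; its foundations are reviewed in~\cite{polyakov}. We use the viewpoint of passive systems in feedback with monotone set-valued maps, familiar from well-posedness theory~\cite{brogliato,camlibel}. The passive system here is only an integrator, so none of that theory needs to be invoked.

\subsection{Main Contribution}
We prove the main result of~\cite{samari}, including the local ISS certificates on which it rests, with the same controller and constants and with no added hypothesis. Two changes shorten the argument. First, the sum $e_i$ of the switching input and the perturbation is treated as an ordinary input, so a single combination of samples describes both the nominal and the perturbed closed loop. Second, we prove directly that the integral of $e_i$ vanishes. Exact rejection, sliding, and uniqueness of solutions all follow from this one fact, and no separate analysis of the sliding motion remains. Section~\ref{sec:discussion} identifies which parts of the original proof are removed and which are retained.

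\section{Problem Formulation}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $[a;b]$ for vertical stacking. Identity and zero matrices are $I$ and $0$. As in~\cite{samari}, $P\succ0$ means that $P$ is symmetric and positive definite. We set $\Sgn(\sigma)=\{\sigma/|\sigma|\}$ for $\sigma\ne0$, and let $\Sgn(0)$ be the closed unit ball.

\subsection{Individual Subsystems and Interconnected Network}
We begin with the class of systems studied in~\cite{samari}.

\begin{definition}[\textbf{Network}]\label{def:network}
The network $\Upsilon$, with state $x=[x_1;\dots;x_N]$, consists of the subsystems
\begin{equation}\label{eq:plant}
\Upsilon_i:\ \dot x_i=A_iZ_i(x_i)+B_i\big(u_i+\gamma_i(x_i,t)\big)+D_iw_i,
\end{equation}
where $x_i\in\R^{n_i}$ and $u_i\in\R^{m_i}$. The matrices $A_i,B_i$ are unknown, $\operatorname{rank}B_i=m_i$, and $D_i$ is known. The known dictionary $Z_i(x_i)=[x_i;M_i(x_i)]\in\R^{z_i}$ is continuously differentiable and vanishes at the origin. The perturbation $\gamma_i$ is continuous, with $|\gamma_i|\le\Gamma_i$ for a known constant $\Gamma_i$. The internal input $w_i$ has one block for each $j\ne i$, equal to $x_j$ if $j$ belongs to the neighbor set $N_i$ and to zero otherwise. Thus $w_i$ is linear in $x$, and
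\begin{equation}\label{eq:w}
|w_i|^2=\sum_{j\in N_i}|x_j|^2 .
\end{equation}
Setting $\gamma_i\equiv0$ gives the \emph{nominal} systems $\Upsilon_i^\ast$ and $\Upsilon^\ast$.
\end{definition}

\subsection{GAS of Interconnected Networks}
A closed-loop network is GAS if its solutions satisfy $|x(t)|\le\beta(|x(0)|,t)$ for all $t\ge0$ and some $\beta$ of class $\mathcal{KL}$. Given locally Lipschitz feedback laws $u_i^\ast(x_i)$ with $u_i^\ast(0)=0$, let $\Lie$ denote the Lie derivative along the nominal closed loop.

\begin{definition}[\textbf{Lyapunov Certificates}]
A smooth function $V_i$ is an \emph{ISS Lyapunov function} for $\Upsilon_i^\ast$ if, for all $x_i,w_i$,
\begin{subequations}\label{eq:iss}
\begin{gather}
\alpha_{1_i}|x_i|^2\le V_i(x_i)\le\alpha_{2_i}|x_i|^2,\label{eq:issa}\\
\Lie V_i\le-\kappa_iV_i+\rho_i|w_i|^2,\label{eq:issb}
\end{gather}
\end{subequations}
with $\alpha_{1_i},\alpha_{2_i},\kappa_i>0$ and $\rho_i\ge0$. A smooth function $V$ is a \emph{CLF} for $\Upsilon^\ast$ if, for all $x$ and some $\alpha_1,\alpha_2,\kappa>0$,
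\begin{equation}\label{eq:clf}
\alpha_1|x|^2\le V(x)\le\alpha_2|x|^2,\qquad \Lie V\le-\kappa V .
\end{equation}
\end{definition}

\subsection{ISM Control}
Each local controller has the form
\begin{subequations}\label{eq:ism}
\begin{gather}
u_i=u_i^\ast(x_i)+v_i,\qquad v_i\in-\Theta_i\Sgn(\sigma_i),\label{eq:isma}\\
\sigma_i=C_ix_i+\zeta_i,\quad \dot\zeta_i=-C_i\ell_i(x_i,w_i),\quad \sigma_i(0)=0,\label{eq:ismb}
\end{gather}
\end{subequations}
where the last condition fixes $\zeta_i(0)$. The gain $\Theta_i$, the matrix $C_i\in\R^{m_i\times n_i}$, and the continuous functions $u_i^\ast,\ell_i$ are specified in Section~\ref{sec:data}. A \emph{solution} is a locally absolutely continuous pair $(x,\zeta)$ that satisfies~\eqref{eq:plant} and~\eqref{eq:ism} almost everywhere (a.e.) for some measurable $v_1,\dots,v_N$.\footnote{These are the Filippov solutions~\cite{filippov} used in~\cite{samari}. Indeed, $(x,\sigma)$ are linear coordinates for $(x,\zeta)$, and the dynamics are affine in $v$ and otherwise continuous. Filippov's convexification therefore replaces each $\sigma_i/|\sigma_i|$ by $\Sgn(\sigma_i)$. Measurability of $v_i$ follows from~\eqref{eq:plant}, since $B_i$ is injective.}

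\section{Data-Driven Framework}\label{sec:data}
This section recalls the design of~\cite{samari} and computes the resulting closed-loop trajectories explicitly.

\subsection{Data-Driven Design of Local Controllers}
Sample a trajectory of $\Upsilon_i^\ast$ at $T$ instants, and let the columns of $U_i$, $\Delta_i$, $W_i$, and $S_i^+$ be the exact values of $u_i$, $Z_i(x_i)$, $w_i$, and $\dot x_i$, respectively. By~\eqref{eq:plant},
\begin{equation}\label{eq:data}
X_i:=S_i^+-D_iW_i=A_i\Delta_i+B_iU_i .
\end{equation}

\begin{assumption}[\textbf{Design Conditions}]\label{ass:design}
For every $i$, the scalars $\kappa_i,\mu_i,\Theta_i>0$ and the matrices $\Phi_i\succ0$, $Y_i\in\R^{T\times n_i}$, $G_i\in\R^{T\times(z_i-n_i)}$, $Q_i\in\R^{T\times m_i}$, and $C_i$ satisfy
\begin{subequations}\label{eq:design}
\begin{gather}
\Delta_iY_i=[\Phi_i;0],\quad \Delta_iG_i=[0;I],\quad X_iG_i=0,\label{eq:da}\\
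X_iY_i+(X_iY_i)^\top+\mu_iI\preceq-\kappa_i\Phi_i,\label{eq:db}\\
\Delta_iQ_i=0,\qquad U_iQ_i=I,\label{eq:dc}\\
H_i:=C_iX_iQ_i\succ0,\qquad \Theta_i\ge\Gamma_i.\label{eq:dd}
\end{gather}
\end{subequations}
With $P_i:=\Phi_i^{-1}$, the controller~\eqref{eq:ism} uses
\begin{subequations}\label{eq:ctrl}
\begin{align}
u_i^\ast(x_i)&=U_i\big(Y_iP_ix_i+G_iM_i(x_i)\big),\label{eq:ustar}\\
\ell_i(x_i,w_i)&=X_iY_iP_ix_i+D_iw_i .\label{eq:ell}
\end{align}
\end{subequations}
\end{assumption}

\begin{remark}[\textbf{On Assumption~\ref{ass:design}}]
Conditions \eqref{eq:da}--\eqref{eq:db} are the SDP of~\cite[Theorem~2]{samari}, whose $\mathcal G_{2_i}$ is our $G_i$. Conditions \eqref{eq:dc}--\eqref{eq:dd} are those of~\cite[Lemma~2]{samari}, except that $\Theta_i>\Gamma_i$ is required there. The transient function $\zeta_i$ of~\cite{samari} is written with the additional term $X_iG_iM_i(x_i)$ in~\eqref{eq:ell}, which is zero by~\eqref{eq:da}. The two controllers are thus identical.
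\end{remark}

The following identity is all we need about $A_i$ and $B_i$.

\begin{lemma}[\textbf{Data-Based Closed-Loop Velocity}]\label{lem:data}
Under Assumption~\ref{ass:design}, for all $x_i$, $w_i$, and $e_i\in\R^{m_i}$,
\begin{equation}\label{eq:velocity}
A_iZ_i(x_i)+B_i(u_i^\ast+e_i)+D_iw_i=\ell_i+X_iQ_ie_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:da}, \eqref{eq:dc}, and~\eqref{eq:ustar}, the vector
\[
g_i=Y_iP_ix_i+G_iM_i(x_i)+Q_ie_i
\]
satisfies $\Delta_ig_i=Z_i(x_i)$ and $U_ig_i=u_i^\ast+e_i$. By~\eqref{eq:data}, the left side of~\eqref{eq:velocity} is then $X_ig_i+D_iw_i$. This equals the right side because $X_iG_i=0$.
\end{IEEEproof}

Since each $w_i$ is linear in $x$, we have $[\ell_1;\dots;\ell_N]=Fx$ for a constant matrix $F$. Taking $e_i=0$ in~\eqref{eq:velocity} shows that the nominal network under $u^\ast=[u_1^\ast;\dots;u_N^\ast]$ is $\dot x=Fx$.

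\subsection{Data-Driven ISM Control}
We now show that the perturbed network obeys the same equation.

\begin{lemma}[\textbf{Exact Rejection}]\label{lem:reject}
Under Assumption~\ref{ass:design}, for each $x(0)$, the closed loop~\eqref{eq:plant},~\eqref{eq:ism} has exactly one maximal solution. It is defined on $[0,\infty)$ and is given by
\begin{equation}\label{eq:solution}
x(t)=\exp(Ft)\,x(0),\qquad \zeta_i(t)=-C_ix_i(t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Along any solution, on its interval of definition, let $e_i=v_i+\gamma_i$ and $s_i(t)=\int_0^te_i\,d\tau$. Lemma~\ref{lem:data} gives $\dot x_i=\ell_i+X_iQ_ie_i$, so~\eqref{eq:ismb} gives $\dot\sigma_i=H_ie_i$, that is, $\sigma_i=H_is_i$. By~\eqref{eq:isma}, $\sigma_i^\top v_i=-\Theta_i|\sigma_i|$, also when $\sigma_i=0$. Since $H_i$ is symmetric,
\begin{equation}\label{eq:key}
\begin{split}
s_i(t)^\top H_is_i(t)&=2\int_0^t\sigma_i^\top e_i\,d\tau\\
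&\le2(\Gamma_i-\Theta_i)\int_0^t|\sigma_i|\,d\tau\le0 .
\end{split}
\end{equation}
As $H_i\succ0$, we get $s_i\equiv0$. Hence $\sigma_i\equiv0$ and $e_i=0$ a.e. for every $i$, so $\dot x=Fx$ a.e. and~\eqref{eq:solution} holds.

Conversely, \eqref{eq:solution} with $v_i=-\gamma_i(x_i(t),t)$ satisfies~\eqref{eq:plant} by Lemma~\ref{lem:data}. It satisfies~\eqref{eq:ism} because $\dot x_i=\ell_i$, $\sigma_i\equiv0$, and $|\gamma_i|\le\Theta_i$.
\end{IEEEproof}

\begin{remark}[\textbf{Interpretation}]
Inequality~\eqref{eq:key} is the energy balance of static friction. If the applied force $\gamma_i$ never exceeds the friction level $\Theta_i$, the net force $e_i$ does no positive work, and a body that starts at rest stays at rest.
\end{remark}

\section{Compositional Framework}
It remains to estimate a quadratic form along $\dot x=Fx$. As in~\cite{samari}, we take $V_i(x_i)=x_i^\top P_ix_i$ and
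\begin{gather*}
\alpha_{1_i}=\lambda_{\min}(P_i),\quad \alpha_{2_i}=\lambda_{\max}(P_i),\quad \rho_i=\|D_i\|^2/\mu_i,\\
r_j=\sum_{i:\,j\in N_i}\rho_i,\qquad \Xi_j=-\kappa_j+\frac{r_j}{\alpha_{1_j}} .
\end{gather*}
The numbers $\Xi_j$ are the column sums that appear in the small-gain condition of~\cite[Theorem~4]{samari}. The next statement contains that theorem, together with Theorem~2 and Corollary~1 of~\cite{samari}.

\begin{theorem}[\textbf{GAS of the Network}]\label{thm:main}
Consider the network of Definition~\ref{def:network} under Assumption~\ref{ass:design}.
\begin{enumerate}
\item[(i)] Each $V_i$ satisfies~\eqref{eq:iss}, and $u_i^\ast$ renders $\Upsilon_i^\ast$ ISS.
\item[(ii)] From every $x(0)$, the perturbed closed loop has a unique solution on $[0,\infty)$. It satisfies $\sigma_i\equiv0$ for all $i$, and its state coincides with that of $\Upsilon^\ast$ under $u^\ast$.
\item[(iii)] If $\Xi_j<0$ for all $j$, then $V=\sum_iV_i$ satisfies~\eqref{eq:clf} with $\alpha_1=\min_i\alpha_{1_i}$, $\alpha_2=\max_i\alpha_{2_i}$, and any $0<\kappa\le-\max_j\Xi_j$. Moreover, the nominal and perturbed closed loops are both GAS, with
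\begin{equation}\label{eq:decay}
|x(t)|\le\sqrt{\alpha_2/\alpha_1}\,\exp(-\kappa t/2)\,|x(0)| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part~(ii) is Lemma~\ref{lem:reject}. The eigenvalues of $P_i$ give~\eqref{eq:issa}, and summing gives the bounds on $V$ in~\eqref{eq:clf}.

Put $p_i=P_ix_i$, so that $V_i=p_i^\top\Phi_ip_i$. Evaluating~\eqref{eq:db} at $p_i$, and then using $|\mu_ip_i-D_iw_i|^2\ge0$, we obtain
\begin{equation}\label{eq:local}
\begin{split}
\Lie V_i&=2p_i^\top(X_iY_ip_i+D_iw_i)\\
&\le-\kappa_iV_i-\mu_i|p_i|^2+2p_i^\top D_iw_i\\
&\le-\kappa_iV_i+|D_iw_i|^2/\mu_i ,
\end{split}
\end{equation}
which implies~\eqref{eq:issb}. Multiplying~\eqref{eq:issb} by $\exp(\kappa_it)$ and integrating yields the ISS estimate
\[
\alpha_{1_i}|x_i(t)|^2\le\alpha_{2_i}\exp(-\kappa_it)|x_i(0)|^2+\frac{\rho_i}{\kappa_i}\sup_{[0,t]}|w_i|^2 ,
\]
and proves~(i). For~(iii), we add the inequalities~\eqref{eq:issb} and use~\eqref{eq:w} and~\eqref{eq:issa}:
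\begin{equation}\label{eq:sum}
\Lie V\le\sum_j\big(r_j|x_j|^2-\kappa_jV_j\big)\le\sum_j\Xi_jV_j\le-\kappa V .
\end{equation}
Thus $\exp(\kappa t)V(x(t))$ is nonincreasing along $\dot x=Fx$, which gives~\eqref{eq:decay} for both closed loops.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
\subsection{Comparison of the Two Proofs}
Table~\ref{tab:compare} matches the steps of the two arguments. The savings occur in the data and sliding mode parts. The vector $g_i$ replaces the separate representations of the nominal closed loop and of $B_i$, as well as their later recombination. Inequality~\eqref{eq:key} replaces both stages of the sliding mode analysis. It holds along every solution, on or off the manifold, so there is no case distinction, reaching time, or equivalent control to justify. Finally, the explicit solution~\eqref{eq:solution} makes the forward completeness hypothesis unnecessary.

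Two ingredients are retained from~\cite{samari}. The quantity $s_i^\top H_is_i=\sigma_i^\top H_i^{-1}\sigma_i$ is twice the Lyapunov function of~\cite[Lemma~2]{samari}, where it is also observed that this function cannot grow from zero. Our use of it differs in that it is written as a norm of the accumulated residual, so its vanishing is already the rejection statement. In addition, \eqref{eq:local} and~\eqref{eq:sum} are the estimates of~\cite[Theorems~2 and~4]{samari}, written in the variable $p_i$ and without gain matrices. We claim no novelty for them.

\begin{table}[t]
\centering
\caption{Steps of the two proofs}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Task & In~\cite{samari} & Here\\
\midrule
Data representation & Lemma 1 (two identities) & One vector $g_i$\\
Sliding mode & Lemma 2 (reachability) & \eqref{eq:key}\\
Sliding motion & Theorem 3 (equivalent control) & Also~\eqref{eq:key}\\
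Global existence & Assumed in Definition 1 & \eqref{eq:solution}\\
ISS and CLF bounds & Theorems 2 and 4 & \eqref{eq:local}, \eqref{eq:sum}\\
GAS & Theorem 1 (quoted) & Integrate~\eqref{eq:sum}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Conservatism Analysis}
The condition $\Theta_i\ge\Gamma_i$ cannot be weakened for the class of perturbations considered. If $\Theta_i<\Gamma_i$, take a constant $\gamma_i$ of norm $\Gamma_i$. Then $|e_i|\ge\Gamma_i-\Theta_i>0$ for every admissible $v_i$. At $x=0$, equation~\eqref{eq:plant} reads $\dot x_i=B_ie_i\ne0$, so no solution stays at the origin.

The other restrictions of~\cite{samari} remain in force. The data must be exact and unperturbed, the cancellation in~\eqref{eq:da} must be feasible, and the small-gain condition is only sufficient. As in~\cite{samari}, stability refers to the plant state $x$, with the controller initialized by $\sigma_i(0)=0$.

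\section{Conclusion}
We gave a direct proof that the data-driven ISM controller of Samari \emph{et al.} globally stabilizes a network with bounded matched perturbations, under their design and small-gain conditions. One combination of samples and one energy inequality reduce the perturbed nonlinear closed loop to $\dot x=Fx$, after which a quadratic estimate gives exponential decay. The argument also proves existence and uniqueness of solutions and covers the smallest possible switching gain.

\end{document}
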